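\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Par}{\textup{\textsf{P}}}
\newcommand{\eps}{\varepsilon}

\title{Zig-Zag Numberlink with Well-Separated Pairs on Large Rectangles:\\
A Sharp $\sqrt{k}$ Threshold for Parity, and\\
NP-Completeness a Constant Factor Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zig-Zag Numberlink asks for disjoint paths that join $k$ given pairs of cells and cover a
rectangle. For $k=2$ and both sides at least $11$, Zzyzek characterized the solvable instances by a
finite catalogue. Each entry other than parity needs endpoints close to each other or to the
border. We determine how far this principle extends to $k$ pairs. An instance has \emph{clearance}
$d$ if its endpoints are at least $d$ apart and its pairs can be joined, without covering the
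board, by routes that stay at $L_\infty$ distance at least $d$ from each other and from the border.
We prove that the problem remains NP-complete on large squares when routes of clearance
$\sqrt k/40$ are supplied. We also give unsolvable instances with correct parity and clearance more
than $\sqrt k-4$ on arbitrarily large rectangles. In the other direction, if the clearance is at
least $\sqrt k+Kk^{1/4}$ and both sides are at least $2k+Kk^{3/4}$, for an absolute constant $K$,
then parity is the only obstruction, and a solution can be built from the routes in polynomial
time. Both leading terms, $\sqrt k$ and $2k$, are best possible.
\end{abstract}

\section*{AI disclosure}
This paper was written by an AI system. Its proofs use no computer search and have not been
machine-checked.

\section{Introduction}

An instance of Zig-Zag Numberlink is an $R\times C$ rectangle with $k$ pairs of marked cells. A
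solution joins each pair by a path so that every cell lies on exactly one path. Adcock et
al.~\cite{adcock} proved the problem NP-complete. Their reduction builds walls out of adjacent
endpoints.

With few pairs, crowding is the only source of difficulty. For one pair, a checkerboard parity
condition \Par{} is sufficient once both sides are at least $4$~\cite{ips}. For two pairs and both
sides at least $11$, Zzyzek~\cite{zzyzek} gave a complete catalogue of obstructions and asked about
three or more pairs. Apart from \Par, no entry of that catalogue applies when the endpoints are a
few cells away from each other and from the border.

We ask how much room $k$ pairs need for the same conclusion. To separate the covering requirement
from the task of connecting the pairs, we assume that they can already be connected with room to
spare. All distances are $L_\infty$ distances. An instance has \emph{clearance} $d$ if any two
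endpoints are at distance at least $d$, and the pairs are joined by paths, called \emph{routes},
that are at distance at least $d$ from each other and from the border cells. The routes need not
cover the board.

One might expect a constant clearance to be enough, since a route can grow into the empty space
beside it. This is false. Endpoints of one shade can together force edges that are far from all of
them, and the forced edges can carry a computation.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $K$ such that the following hold.
\begin{enumerate}
\item[(a)] Deciding solvability is NP-complete for instances that satisfy \Par, lie on a square of
side at least $k^2$, and are given together with routes of clearance at least $\sqrt k/40$.
\item[(b)] For $k\ge16$, every rectangle of even area with both sides large enough carries an
unsolvable instance with $k$ pairs that satisfies \Par{} and has clearance more than $\sqrt k-4$.
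For even $k\ge4$ there is also an unsolvable instance satisfying \Par{} with $R=2k-2$ and clearance
$k-2$.
\item[(c)] An instance with clearance at least $\sqrt k+Kk^{1/4}$ and $R,C\ge2k+Kk^{3/4}$ is
solvable if and only if it satisfies \Par. Given the routes, a solution is constructed in
polynomial time.
\end{enumerate}
\end{theorem}

So on large boards the catalogue shrinks to the single entry \Par{} at clearance
$(1+o(1))\sqrt k$. A constant factor below that, no catalogue that can be tested in polynomial time
is complete, unless $\mathrm P=\mathrm{NP}$.

\paragraph{Contributions.}
\begin{itemize}
\item Examples showing that neither leading term in (c) can be lowered
(Section~\ref{sec:charge}).
\item A hardness construction in which all endpoints are $\Omega(\sqrt k)$ apart
(Section~\ref{sec:hard}).
\item A proof that, for every $k$ and every rectangle, parity and a family of necessary counting
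inequalities become sufficient at large clearance $d$ once the inequalities are tightened by a
factor $1-O(d^{-1/2})$ (Theorem~\ref{thm:charge} and Section~\ref{sec:alg}). Part (c) follows from
this.
\end{itemize}

\section{Definitions}\label{sec:defs}

Cells are written $(r,c)$, with $(0,0)$ at the top left. They are the vertices of the grid graph,
drawn in the plane. Its bounded faces are \emph{unit squares}. Side lengths are given in unary.

\paragraph{Signs and charge.}
A cell $x=(r,c)$ is \emph{black}, with sign $\sigma(x)=1$, if $r+c$ is even. Otherwise it is
\emph{white} and $\sigma(x)=-1$. The \emph{charge} $q(X)$ of a set of cells is the sum of the signs
of the endpoints in it. Condition \Par{} says that the whole rectangle has charge $2(RC\bmod2)$. It
is necessary because shades alternate along a path.

\paragraph{Bonds.}
For a vertex set $X$ of a graph, $\partial X$ is the set of edges with exactly one end in $X$. We
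call $X$ a \emph{bond} if $X$ and its complement are nonempty and connected. In a plane graph the
edges of $\partial X$ then form a cycle of the dual graph. Thus a bond of the rectangle is bounded
by one curve of length $|\partial X|$, which is closed or runs from border to border.

\paragraph{Factors and arrows.}
A \emph{factor} is a set $F$ of \emph{used} edges with degree $1$ at the endpoints and degree $2$
elsewhere. It is a solution if it has no cycle and pairs the endpoints correctly. Direct used edges
from white to black and unused edges from black to white. Give the border cells unused
\emph{phantom} edges leading out of the rectangle, so that each cell has four edges. The
\emph{excess} of a vertex is its outdegree minus its indegree. A cell $x$ with $f$ used edges has
excess $2\sigma(x)(2-f)$. Hence $F$ is a factor exactly when each endpoint $t$ has excess
$2\sigma(t)$ and every other cell has excess $0$.

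\paragraph{Switches.}
A \emph{switch} is a unit square with two opposite edges used and the other two unused.
\emph{Flipping} it exchanges used and unused edges and gives another factor. For a family of
edge-disjoint switches, let $H$ be the graph formed by $F$ and all edges of these switches.
Flipping members of the family does not change $H$.

\begin{lemma}[Merging]\label{lem:merge}
If each component of $H$ contains an endpoint, then flips turn $F$ into a factor with the same
pairing and no cycle.
\end{lemma}
\begin{proof}
A cycle of $F$ is not a whole component of $H$. So some switch has one used edge on the cycle and
the other on a different component of $F$. Flipping it splices the cycle into that component.
Repeat.
\end{proof}

\section{Related work}

\paragraph{Numberlink and path covers.}
Besides~\cite{adcock,ips,zzyzek}, the case of two pairs has been studied on
cylinders~\cite{parkihm} and on rectangles with the endpoints on the border~\cite{kk}. Without the
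covering requirement, endpoints that are a large enough multiple of $k$ away from each other and
from the border can always be connected; see~\cite{ck}. Thilikos and Wiederrecht~\cite{tw} show
that the irrelevant-vertex method for disjoint paths breaks down once the paths must cover two
outer layers of a large grid. We know of no earlier hardness result or threshold for covering a
rectangle when the pairs are far apart.

\paragraph{Matchings after distant deletions.}
The closest precedent for parts (b) and (c) is due to Aldred, Anstee and Locke~\cite{aal}. Delete
equally many black and white vertices from an $m\times m$ grid with $m$ even. They show that a
separation of order $\sqrt m$ guarantees a perfect matching, and that this order is needed. The
counting behind our examples for (b) is of the same kind. For matchings, Hall's theorem makes such
counting conditions sufficient. For Numberlink it does not: all our hard instances have factors.

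\paragraph{Borrowed tools.}
The arrows above are the standard correspondence between fully packed loops and the six-vertex
model; see~\cite{propp}. Merging the cycles of a $2$-factor by flips is central in the work of Umans
and Lenhart~\cite{ul}, and our splicing of empty strips is the strip move of~\cite{zzyzek}. The
tiles of Section~\ref{sec:hard} behave like the elbows of a pipe dream, and the gates act as
Temperley--Lieb generators. Drawing routes parallel to one curve through all the endpoints is a
familiar device in graph drawing~\cite{pw}. We use two published theorems, of Tovey~\cite{tovey}
and Hakimi~\cite{hakimi}, and state them where they are needed.

\section{Overview of the approach}

In the arrow picture black endpoints are sources, white endpoints are sinks, and each edge carries
one unit. The proof has three parts.
\begin{enumerate}
\item \emph{Too much charge.} A corner square of side $s$ holds about $(s/d)^2$ black endpoints, but
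its boundary can drain only $s$ of them. This gives an obstruction with about $d^2$ pairs.
\item \emph{Exactly enough charge.} If the boundary is exactly saturated, a large region is frozen
into parallel staircases. Two distant endpoints placed in that region allow at most one
reconnection of neighbouring staircases. These choices encode a formula.
\item \emph{Charge to spare.} If every bond has a little slack, we build a factor from blocks of
parallel paths that carry almost the maximum flow and still contain switches. Flips then make the
factor follow the routes.
\end{enumerate}

\section{The charge obstruction}\label{sec:charge}

Let $\beta(X)$ be the sum of $\sigma(x)$ over all phantom edges at cells $x\in X$. Summing the
excesses over $X$ gives the following.

\begin{lemma}\label{lem:charge}
In every factor, the net number of arrows leaving $X$ through $\partial X$ is $2q(X)-\beta(X)$.
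Hence $|2q(X)-\beta(X)|\le|\partial X|$. If equality holds, all factors agree on $\partial X$.
\end{lemma}

A bond meets the border in at most five straight runs, and signs alternate along each, so
$|\beta(X)|\le5$. A solvable instance therefore has $|q(X)|\le|\partial X|/2+3$ for every bond.
Section~\ref{sec:alg} proves an approximate converse.

\begin{theorem}\label{thm:charge}
There is an absolute constant $K_0\ge2$ with the following property. Let an instance satisfy
\Par{} and have clearance $d$, where $\eps=K_0/\sqrt d\le1/12$. If
\begin{equation}\label{eq:slack}
|q(X)|\le(1-\eps)\,|\partial X|/2+3\qquad\text{for every bond }X,
\end{equation}
then the instance is solvable, and a solution is constructed from the routes in polynomial time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $g=2\lfloor\sqrt k/2\rfloor$ and $d=g-2>\sqrt k-4$. Put endpoints at $(id,jd)$ for
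$1\le i,j\le g$. They are black, since $d$ is even. Pair them consecutively along each row, with
straight routes. Far away, put a translate of this array on white cells, and $k-g^2$ distant pairs
with one endpoint of each shade. Then \Par{} holds and the clearance is $d$. The top-left square
$X$ of even side $gd+2$ has $\beta(X)=0$ and $q(X)=g^2>gd+2=|\partial X|/2$. By
Lemma~\ref{lem:charge} there is no factor.

For the second claim take $R=2k-2$ and $C$ large. In row $k-1$ put $k$ black endpoints followed by
$k$ white ones, far apart and paired consecutively. Let $X$ consist of an even number of leftmost
columns and contain exactly the black endpoints. Then $\beta(X)=0$ and $2q(X)=2k>|\partial X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) from Theorem~\ref{thm:charge}]
Take $K=144K_0^2$, let $d$ be the clearance, and assume \Par. Then
$2/d\le\eps\le\min(1/12,K_0k^{-1/4})$, and
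\[
k/d^2\le1/(1+4\eps)\le(1-\eps)(1-2\eps),\qquad R,C\ge2k/(1-\eps).
\]
Let $X$ be a bond and $\lambda=|\partial X|$. At most $k+1$ endpoints have any one shade,
so~\eqref{eq:slack} holds if $(1-\eps)\lambda\ge2k$. Otherwise $\lambda<\min(R,C)$, and the curve
bounding $X$ does not join opposite sides. Then $X$ or its complement fits in an $x\times y$
rectangle with $x+y\le\lambda$. The number of endpoints there is at most
\[
\Bigl(\frac xd+1\Bigr)\Bigl(\frac yd+1\Bigr)\le
\frac\lambda2\Bigl(\frac{\lambda}{2d^2}+\frac2d\Bigr)+1\le(1-\eps)\frac\lambda2+1,
\]
because $\lambda/(2d^2)\le1-2\eps$. The charges of $X$ and its complement sum to $0$ or $2$,
so~\eqref{eq:slack} holds again.
\end{proof}

\section{The hardness construction}\label{sec:hard}

We prove Theorem~\ref{thm:main}(a). Membership in NP is clear. In Section~\ref{sec:formula} a
formula is translated into a sequence of $N$ gates, where $N$ depends only on the formula and is
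polynomial in its size. Put
\[
d=10N^2,\qquad S=64d^2+1,\qquad h=16Nd,\qquad k=16S+N,\qquad M=100dk .
\]
Then $k\le1600d^2$, so $d\ge\sqrt k/40$. Also $10h(N+1)\le S/2$, so $h\le S/40$. The board is a
square. In this section its rows and columns are numbered from $-20Mk$ to $20Mk-1$, which does not
change the shades. The two central \emph{axes} divide it into four quadrants.

\subsection{Rays}

Divide the board into $2\times2$ \emph{tiles}, and start with the four edges of every tile used. A
\emph{ray} is a horizontal or vertical run of at least two tiles within one quadrant, directed away
from the axis perpendicular to it. To draw a ray, toggle every edge of a straight segment of cells
that runs the length of its tiles. The segment is
\begin{itemize}
\item the upper row for a ray going right, and the lower row for a ray going left;
\item the left column for a ray going down, and the right column for a ray going up.
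\end{itemize}
The first cell of the segment is black and the last is white. These two cells drop to degree $1$
and become endpoints. Other degrees do not change. Parallel rays will be disjoint, and no two
endpoints of rays will share a tile.

A tile on no ray is \emph{empty} and remains a $4$-cycle. In a tile on one ray, a path joins the
side where the ray enters to the side where it leaves. In a tile on two rays, one path joins the
two entry sides and another joins the two exit sides. For example, in the lower-right quadrant the
top-left cell is joined upward and leftward, and the other three cells join the right side to the
bottom side. If a ray starts or ends in the tile, the corresponding path stops at its endpoint.

At the level of tiles these rules are the same in all quadrants, up to reflection. In the
lower-right quadrant, a path followed in a suitable direction moves from tile to tile only upward
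and rightward. So the empty tiles are the only cycles.

\subsection{Modules}

A \emph{module} is an $S\times S$ square of tiles in which one ray starts in each tile row and one
in each tile column, and all these rays leave the square. We describe it for the lower-right
quadrant. For the other quadrants, reflect the positions of the rays.

\begin{lemma}\label{lem:module}
There is a module in which the used edges join the $2S$ black endpoints in pairs, with the
following properties, where distances are counted in tiles. Each pair has an anchor tile. The pair
and its path lie in a rectangle inside the module and within distance $d$ of the anchor. The two
endpoints are at distance $d$. Anchors are at distance at least $8d$ from each other and at least
$4d-1$ from the corner tiles.
\end{lemma}
\begin{proof}
Number the tiles $(y,x)$ with $0\le y,x<S$. The anchors are the tiles with
$x\equiv8dy+4d\pmod S$. There is one in each row and one in each column. The lattice
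$x\equiv8dy\pmod S$ has the orthogonal basis $(1,8d),(8d,-1)$, so its nonzero vectors have
$L_\infty$ norm at least $8d$. The anchors lie in its translate by $(0,4d)$, and each corner tile
is within distance $1$ of a lattice point. This gives the distance bounds for anchors.

For each anchor $(y,x)$ we choose $i,j\ge0$ with $\max(i,j)=d$. We start the ray of column $x$ at
$(y-i,x)$ and the ray of row $y$ at $(y,x-j)$. Call one of the $d$ rows above $y$ \emph{active} if
its anchor is to the left of column $x$. That anchor is at least $8d$ columns away. So, whatever
is chosen for other anchors, the ray of an active row crosses all the columns $x-d,\dots,x$, and
the ray of an inactive row meets none of them. Define active columns symmetrically.

We want rows $y-i,\dots,y-1$ and columns $x-j,\dots,x-1$ to include equally many active lines. If
$x<d$, no row is active and $y\ge d$, so take $(i,j)=(d,0)$. If $y<d$, take $(0,d)$. Otherwise start
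from $(0,0)$. Increase $i$ if the next row is inactive, else increase $j$ if the next column is
inactive, else increase both. Stop when $\max(i,j)=d$.

Follow the path from the endpoint at $(y-i,x)$. It goes down to the first active row, left to the
first active column, down to the next active row, and so on. The two counts are equal, so it
finally goes down to row $y$ and left to the endpoint at $(y,x-j)$.
\end{proof}

Let $X$ be the square of cells with $-4S\le r,c<4S$. Divide it into $4\times4$ squares of
$S\times S$ tiles. Put modules in eight of them in a checkerboard pattern, so that the lower-right
square
\[
Z=\{(r,c):2S\le r,c<4S\}
\]
is not a module. The two modules of a quadrant share no row or column, so no ray enters another
module. There are $4S$ rays in each direction. Let the $j$th ray going right, and the $j$th going
down, end at distance $M(k+j)$ from the perpendicular axis. Let the $j$th rays going up and left
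end at distance $M(10k+j)$. An error of one cell is allowed. Call the resulting edge set $F_0$.

Every tile of $Z$ lies on two rays. So $F_0$ joins each black cell of $Z$ upward and leftward, and
each white cell downward and rightward. Use the coordinates
\[
u=r+c,\qquad w=c-r .
\]
In $Z$, the cells with $u\in\{2\tau-1,2\tau\}$ form a staircase path of $F_0$, which we call
\emph{track} $\tau$. We think of $w$ as time along the tracks.

\subsection{Gates}

Gate $g$, for $1\le g\le N$, consists of two new endpoints in $Z$. The first is a white cell $W_g$
with $w=10hg+1$, on some track $a$. The second is a black cell $B_g$ on track $a+h$. The gate is
\emph{rigid} if $B_g=W_g+(0,2h+1)$ and \emph{flexible} if $B_g=W_g+(1,2h)$. We will choose the
tracks so that
\begin{equation}\label{eq:u}
|u-7S|\le3h\quad\text{at every gate endpoint.}
\end{equation}
The gates then have $3S\le r,c\le3.9S$, well inside $Z$. There are now $2k$ endpoints. A path is
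\emph{monotone} if each step goes down or right.

\begin{lemma}\label{lem:frozen}
Toggling in $F_0$ one monotone path from $W_g$ to $B_g$ for each $g$ gives a factor. On the edges
that meet $Z$, every factor has this form.
\end{lemma}
\begin{proof}
A monotone step from a white cell of $Z$ is used in $F_0$, and one from a black cell is unused.
This gives the first claim.

Both $X$ and $X\setminus Z$ have charge $16S$, have $32S$ boundary edges, and avoid the border. By
Lemma~\ref{lem:charge} all factors agree on these edges, which include $\partial Z$. So a factor
$F$ agrees with $F_0$ on $\partial Z$. Direct the edges of $Z$ on which they differ downward and
rightward. Comparing degrees shows that as many of them enter a cell as leave it, except that one
more leaves each $W_g$ and one more enters each $B_g$. They therefore split into monotone paths
from white to black gate endpoints. Along a monotone path $u$ grows by at least the absolute change
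in $w$. Endpoints of different gates differ by at least $8h-2$ in $w$ and by at most $6h$ in $u$.
So the path from $W_g$ ends at $B_g$.
\end{proof}

The path of a gate removes one edge from each of the tracks $a,\dots,a+h$, which cuts that track
into an early part and a late part. It then joins the black end of each removed edge to the white
end of the next. If a removed edge is horizontal, its white end is on the early part. If it is
vertical, its white end is on the late part.

In the \emph{default} state of a gate all removed edges are horizontal. Then the early part of
track $a$ ends at $W_g$, the early part of track $\tau+1$ continues on the late part of track
$\tau$ for $a\le\tau<a+h$, and the late part of track $a+h$ starts at $B_g$. Let $F_1$ be a factor
with all gates in the default state, and call its paths within $Z$ \emph{strands}. Strands move
forward in time and keep their order. Each gate ends one strand at $W_g$ and starts one at $B_g$.
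A path that leaves $Z$ upward or rightward cannot return, so the only cycles of $F_1$ are again the
empty tiles.

A rigid gate is always in the default state. The path of a flexible gate has exactly one vertical
step, which may be any of its steps. If that step is an added edge, the state is the default. If it
is the removed edge on track $\tau$, the two parts of that track exchange roles. The effect is to
\emph{reconnect} two neighbouring strands: their early halves are joined to each other, and so are
their late halves. Thus a flexible gate reconnects at most one pair of neighbouring strands, and it
can choose any pair in its range.

\subsection{Encoding a formula}\label{sec:formula}

Satisfiability is NP-complete for CNF formulas in which each variable occurs at most three
times~\cite{tovey}. After removing pure literals and renaming, each variable occurs once negatively
and once or twice positively.

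We maintain an interval of consecutive \emph{inner} strands, the first of which starts on track
$\lfloor7S/2\rfloor$. A rigid gate can insert an inner strand at any position of the interval, by
putting $B_g$ there. It can end any inner strand, by putting $W_g$ on it. Each gate moves the ends
of the interval by at most one track, so the interval stays within $N$ tracks of its start. Since
$h>2N+2$, the other endpoint of such a gate belongs to a strand that is not inner. Flexible gates
have $a=\lfloor7S/2\rfloor-h/2$, so their range contains the interval strictly. This
gives~\eqref{eq:u}.

First create the \emph{logical} strands, two consecutive ones for each clause and three for each
variable. They are ended after all the flexible gates. Within one such group, let $x_i$ and $y_i$
be the first and last cells of the $i$th strand. We prescribe the pairs
\[
\{x_1,x_2\},\ \{y_1,y_2\}\quad\text{for a clause},\qquad
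\{x_1,x_2\},\ \{x_3,y_1\},\ \{y_2,y_3\}\quad\text{for a variable}.
\]

Each variable gets four flexible gates, in the order below. Each gate has one or two \emph{sites},
which are gaps between neighbouring logical strands. A site in a clause is the gap between its two
strands.
\begin{center}
\begin{tabular}{cll}
\hline
Gate & Site in the variable & Site in a clause\\
\hline
1 & between strands 1 and 2 & the clause of the negative occurrence\\
2 & between strands 2 and 3 & none\\
3 & between strands 1 and 2 & the clause of the first positive occurrence\\
4 & between strands 2 and 3 & the clause of the second positive occurrence, if any\\
\hline
\end{tabular}
\end{center}
Just before each flexible gate, insert a \emph{blocker} strand at both ends of the interval and in
every gap between logical strands that is not a site of this gate. End the blockers just after the
gate. Let $N$ be the total number of gates. Pair all non-logical endpoints as $F_1$ pairs them. In
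particular, the two ends of a blocker form a pair. There are equally many endpoints of each shade,
so \Par{} holds.

\begin{lemma}
The instance is solvable if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
Take a solution and apply Lemma~\ref{lem:frozen}. Follow the path from a logical endpoint. If it
met a reconnection with a blocker, it would run on to an end of that blocker, since a blocker
passes only one flexible gate. That is the wrong endpoint. So the path turns only at sites. Call a
site \emph{taken} if its gate reconnects there.

Every clause has a taken site, or else $x_1$ would be joined to $y_1$. The same holds for every
variable. The earliest taken site of a variable lies between strands $1$ and $2$, or else $x_2$
would be joined to $x_3$. Likewise the latest lies between strands $2$ and $3$. So the variable
takes its site in gate $1$, or its sites in both gates $3$ and $4$. Make it true exactly when it
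takes its site in gate $1$. If a clause takes a site in gate $1$, the variable does not, so it is
false. If a clause takes a site in gate $3$ or $4$, the variable must be true. In both cases the
clause is satisfied.

Conversely, take a satisfying assignment. Let true variables take their sites in gates $1$ and $2$,
and false variables in gates $3$ and $4$. Let each clause take the site of one true literal. No gate
is taken twice. This changes only logical strands, pairs them correctly, and creates no cycle.

It remains to absorb the empty tiles. Consider all switches that lie between the facing sides of
two adjacent tiles, at least one of them empty. They are edge-disjoint, and they link any two
adjacent empty tiles. Away from the gates, every tile in the right half of the board uses its bottom
edge, and every tile in the left half uses its top edge. So an empty tile is linked to the tile
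above it in the right half, and to the tile below it in the left half. Repeating this leads to a
nonempty tile or to the outermost ring of tiles. That ring is empty. From its bottom side we reach
a ray by moving up the first tile column of the right half. Thus Lemma~\ref{lem:merge} applies.
\end{proof}

\subsection{The routes}

\begin{lemma}
The instance has routes of clearance $d$, and they can be found in polynomial time.
\end{lemma}
\begin{proof}
Route each pair of a module inside its rectangle from Lemma~\ref{lem:module}. Modules touch only at
corners, so any two anchors are at least $4d-1$ tiles apart, and these routes are at least $d$
apart.

Number the other pairs $1,2,\dots$, starting with the at most $2N$ pairs that contain a gate
endpoint. For an endpoint of pair $j$ with coordinates $(w,u)$, mark the point $(w,u-8dj)$. Also
mark $(\pm9S,7S)$. Let $u=f(w)$ be the piecewise linear function through the marked points. We check
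that its slopes are at most $2$ in absolute value.

Gate endpoints are shifted by less than $h+1$. Consecutive ones differ in $w$ by at least $2h-1$
and in shifted $u$ by at most $3h+1$ within a gate, and by at least $8h-2$ and at most $7h$ between
gates. On $[-9S,9S]$ we have $|f-7S|\le4h\le S/10$. A ray that ends at distance $L$ gives a point
within $M/10$, in each coordinate, of
\[
(L,L)\ \text{(right)},\quad(-L,L)\ \text{(down)},\quad(L,-L)\ \text{(up)},\quad
(-L,-L)\ \text{(left)}.
\]
Consecutive rays of one direction give slope at most $3/2$ in absolute value. The step from the
last right ray, with $L\le2Mk$, to the first up ray, with $L\ge10Mk$, gives less than $2$. So does
the step from $(9S,7S)$ to the first right ray. Negative $w$ is symmetric.

The graph of $f+8dj$ passes through both endpoints of pair $j$. Two points at distance $\delta$
have $|\Delta u|+|\Delta w|=2\delta$. If they lie on different graphs, then
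$8d\le|\Delta u|+2|\Delta w|\le4\delta$, so $\delta\ge2d$. Replace the arc between the two endpoints
by a grid path within distance $1$ of it. These routes are at least $2d-2\ge d$ apart. The modules
lie in the region $u\le6S$, $|w|\le8S$, which is more than $d$ away from them, and so is the border.
The two endpoints of each pair are also at least $d$ apart.
\end{proof}

The board has side $40Mk\ge k^2$, which is polynomial in $N$. This proves
Theorem~\ref{thm:main}(a).

\section{The algorithm}\label{sec:alg}

We prove Theorem~\ref{thm:charge}. The first step removes the pairing from the problem.

\subsection{Following the routes}

Call a factor with a family of edge-disjoint switches \emph{$\rho$-connected} if any two adjacent
cells are joined in $H$ by a path that stays within distance $\rho$ of both.

\begin{lemma}[Steering]\label{lem:steer}
An instance with clearance $d\ge2\rho+10$ and a $\rho$-connected factor is solvable.
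\end{lemma}
\begin{proof}
Let $E$ be the edge set of the routes. All degrees in the symmetric difference $F\triangle E$ are
even. So we can colour the faces of the grid red and blue, with the outer face red, so that the
colour changes exactly across the edges of $F\triangle E$. A flip changes only the colour of the
flipped square. Flip every blue switch of the family, so that all are red.

We claim that the pairing is now correct. If not, $F$ contains a path $\pi$ whose ends lie on two
different routes and whose inner cells lie on none. Each edge of $\pi$ borders exactly one blue
square. At an inner cell, the blue squares of the two edges of $\pi$ are joined by a fan of blue
squares around the cell. An edge between two squares of this fan is unused. It is not an edge of a
switch of the family, because both its faces are blue. So it is not in $H$.

We obtain a simple path of unit squares that crosses no edge of $H$ and whose end squares have
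centres at least $d-2$ apart. It crosses some edge $e$ at distance more than $\rho+1$ from both
centres. The edge $e$ and a path of $H$ between its ends form a cycle within distance $\rho$ of
$e$. The path of squares crosses this cycle exactly once, yet both its ends are outside the cycle.
This is a contradiction. Since $H$ is connected, Lemma~\ref{lem:merge} now removes the cycles.
\end{proof}

We will construct an $O(\sqrt d)$-connected factor. We use Hakimi's theorem~\cite{hakimi} twice,
in the following form. Let integer \emph{demands} $e(x)\equiv\deg x\pmod2$ with sum $0$ be given on
the vertices of a connected graph. There is an orientation with these excesses if and only if
$|e(Y)|\le|\partial Y|$ for every vertex set $Y$, and it can be found by a maximum flow. It is
enough to check bonds. Indeed, we may treat the components of $Y$ separately, and for connected $Y$
the components of the complement are bonds whose boundaries partition $\partial Y$.

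\subsection{Blocks and rounded charges}

Constants in $O(\cdot)$ are absolute. We fix a large constant $K_1$ and then take $K_0$ much larger.
Let $m$ be the largest even integer at most $\sqrt d/K_1$, and put
\[
p=m+1,\qquad n=m-8 .
\]
Since $\sqrt d\ge12K_0$, these numbers are large.

Let $Q$ be the top-left $(ap+1)\times(bp+1)$ subrectangle, with $a,b$ chosen so that the numbers of
omitted rows and columns are even and less than $2p$. This is possible because $p$ is odd. It is
enough to solve the instance on $Q$, where \Par{} still holds and the clearance is at least $d-2p$.
Indeed, each omitted strip has a Hamiltonian cycle. Corner cells use both their edges, so there is a
switch where a corner of the strip meets a corner of the solved part. Flipping it splices the strip
in.

The rows and columns of $Q$ whose index is divisible by $p$ are \emph{streets}. They meet in
\emph{junctions}, which divide them into \emph{segments}. The streets on the border of $Q$ form the
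\emph{ring}. The other cells form $m\times m$ \emph{blocks}, indexed by $(i,j)$ with $0\le i<a$ and
$0\le j<b$. The \emph{home} of a cell $(r,c)$ of the original rectangle is the block
$(\min(\lfloor r/p\rfloor,a-1),\min(\lfloor c/p\rfloor,b-1))$.

\begin{lemma}[Rounding]\label{lem:round}
There are numbers $v_t\in\{0,\sigma(t)\}$, one for each endpoint $t$ and with sum $0$, with the
following property. Let $\gamma$ be a simple curve of length $\lambda$ in $Q$, closed or running
from border to border. Then the sum of $\sigma(t)-nv_t$ over the endpoints on one side of $\gamma$
is $O(n(1+\lambda/d))$ in absolute value. Only $O(1+\lambda/d)$ endpoints are within distance $d$
of $\gamma$.
\end{lemma}
\begin{proof}
Divide $Q$ into a grid of districts with sides between $d/4$ and $d/2$. Each holds at most one
endpoint. List the districts row by row in alternating directions, so that consecutive ones are
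adjacent. Let $s$ and $s'$ be the sums of the signs in this order just before and just after $t$,
and put $v_t=\lfloor s'/n\rfloor-\lfloor s/n\rfloor$. The total charge is $0$ or $2$, so
$\sum v_t=0$. Every initial sum of $\sigma(t)-nv_t$ lies in $[0,n)$.

Only $O(1+\lambda/d)$ districts are within distance $d$ of $\gamma$. Removing them from the list
leaves $O(1+\lambda/d)$ runs, each wholly on one side of $\gamma$. Each run, and each removed
district, contributes less than $n$ in absolute value.
\end{proof}

\subsection{The coarse flow}

We define a subgraph $\Gamma$ of the grid graph of blocks. Start with the union of the $4$-cycles
around the junctions $(ip,jp)$ that are off the ring and have $i+j$ even. These cycles are
edge-disjoint and contain every edge except some on the boundary. Next consider each endpoint $t$
that lies on a diagonal of a block. Since $m$ is even, it lies on only one. Delete from $\Gamma$ the
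$4$-cycle around the junction at one end of that diagonal.

All degrees in $\Gamma$ are even, and a block of degree $2$ has its edges on adjacent sides. Only
corner blocks can be isolated, and we omit isolated blocks from $\Gamma$. The deleted cycles are far
from each other and from the boundary. So $\Gamma$ is connected, and any two of its blocks that are
$O(1)$ blocks apart are joined in it by a path of length $O(1)$.

\begin{lemma}\label{lem:coarse}
$\Gamma$ has an orientation with excess $2v_t$ at the home of each endpoint $t$, and $0$ elsewhere.
\end{lemma}
\begin{proof}
Let $Y$ be a bond of $\Gamma$ with $\ell$ boundary edges. Degrees are even, so $\ell\ge2$. Put each
omitted corner block on the same side as one of its neighbours. The cells whose home is on the side
of $Y$ then form a bond $X$ of the original rectangle. Let $\lambda=|\partial X|$, and let $v$ be
the sum of $v_t$ over $X$. We need $2|v|\le\ell$.

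If $\lambda\le d/10$, one side contains at most one endpoint, so $|v|\le1$. Otherwise, the curve
bounding $X$ crosses at most two boundary edges of the grid of blocks, and $O(\lambda/d)$ deleted
edges. Hence $\lambda\le p\ell+O(p\lambda/d)$, which gives
\[
n\ell\ge\bigl(1-9/p-O(p/d)\bigr)\lambda .
\]
By~\eqref{eq:slack} and Lemma~\ref{lem:round},
\[
2n|v|\le2|q(X)|+O(n\lambda/d)\le\bigl(1-\eps+O(p/d)\bigr)\lambda .
\]
Now $9/p+O(p/d)=O(K_1/\sqrt d)$, which is at most $\eps$ when $K_0$ is large enough.
\end{proof}

\subsection{Wires}

Give each block one of the two pairings $\{N,W\},\{S,E\}$ or $\{N,E\},\{S,W\}$ of its sides. At a
block of degree $2$, pair the two edges of $\Gamma$. At a block with two incoming and two outgoing
edges, choose a pairing in which each pair has one of each; one of the two always does. Elsewhere
choose freely.

At each cell of a block, pair its four edges in the same way as the sides of the block. At each
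street cell that is neither a junction nor on the ring, pair the two edges perpendicular to the
street. This divides the edges that meet blocks into trails, which we call \emph{wires}. Within a
block the wires are staircases parallel to one diagonal, the \emph{main diagonal}. Exactly $m$ of
them join each two paired sides. The deletions in $\Gamma$ ensure that no endpoint lies on a main
diagonal.

The wires run side by side in \emph{tubes} of $m$ wires. A tube either follows a closed trail of
$\Gamma$, or crosses no edge of $\Gamma$ and is called \emph{idle}. All tubes that end on the ring
are idle. In each non-idle tube fix a direction of travel, and number the wires $1,\dots,m$ from
left to right.

We choose the used edges by directing the wires. Note that a wire keeps its direction at a cell
exactly when one of its two edges there is used. In the \emph{default pattern}, the used edges at
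the cells of block $(i,j)$ are the horizontal ones if $i+j$ is even, and the vertical ones
otherwise. Used and unused edges then alternate along every wire, including at the streets, so
every wire is directed consistently. Idle tubes keep the default pattern. In the other tubes:
\begin{itemize}
\item wires $1$ and $m$ keep the default pattern;
\item wires $2,\dots,7$ point in the direction of travel;
\item the remaining $n$ \emph{core} wires follow the orientation of Lemma~\ref{lem:coarse}.
\end{itemize}

The orientation along a tube reverses only at homes of endpoints $t$ with $v_t\ne0$, and each such
home has exactly one reversal. We move these reversals onto the streets and spread them out. A
closed tube has an even number of reversals, so the tube that reverses at the home of $t$ also
reaches the home of another endpoint. For $1\le j\le n$, follow its $j$th core wire from the
reversal in the direction of travel. Let $z_j$ be the first street cell at distance at least $20jp$
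from $t$. This distance is at most $20jp+p$. Redirect the stretch just followed, so that the wire
reverses at $z_j$ instead. The wire then has excess $2v_t$ at $z_j$. Call $z_j$ a \emph{mark} of
$t$ with demand $-2v_t$. For large $K_1$ all of this happens within distance $d/10$ of $t$, so
different endpoints do not interfere. Every block cell now has excess $0$.

Finally we give each endpoint $t$ its own excess. If $t$ is a street cell, let $z_0=t$. Otherwise
take the wire through $t$ that is farther from the main diagonal. If $t$ is black, reverse the
stretch from the previous street cell to $t$. If $t$ is white, reverse the stretch from $t$ to the
next street cell. Call that street cell $z_0$. Now $t$ has excess $2\sigma(t)$, and the wire has
excess $-2\sigma(t)$ at $z_0$. In all cases make $z_0$ a mark of $t$ with demand $2\sigma(t)$.

The marks of $t$ have total demand $2(\sigma(t)-nv_t)$. Their distances from $t$ differ pairwise by
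at least $19p$.

\subsection{Streets}

On a segment of the ring, the default pattern uses all or none of the $m$ edges into the adjacent
block. The two cases alternate around the ring, also at its corners. If none is used, use all $m+1$
edges along the segment. If all are used, use the first, third, \dots, last edge along the segment.
Every ring cell now has degree $2$, provided that the inward edge at each junction $z$ of the ring
is unused. Direct the whole inward segment at $z$ consistently with this unused edge. The junction
at its other end then gets a demand $\sigma(z)$.

Let $G$ be the graph formed by the remaining segments. It is a subdivided grid. We obtain a factor
once $G$ is oriented with the demands listed so far, and demand $0$ elsewhere.

\begin{lemma}
$G$ has such an orientation.
\end{lemma}
\begin{proof}
Each demand has the parity of the degree in $G$. The junction $(ip,jp)$ has sign $(-1)^{i+j}$. So
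the demands coming from the ring sum to $-4$ if $a$ and $b$ are both even, that is, if $RC$ is odd,
and to $0$ otherwise. The marks have total demand $2\sum\sigma(t)=4(RC\bmod2)$. Hence the total is
$0$.

Take a bond of $G$ with $\ell$ boundary edges, so $\ell\ge2$. Draw its dual cycle through the
centres of the blocks. If the cycle passes through the outer face of $G$, open it there and extend
both ends straight to the ring. This gives a curve of length $\lambda\le2\ell p$, measured in
$L_\infty$. There are three cases.

If $\lambda>d/10$, the demands from the ring contribute at most $5$ on either side, since they
alternate along each side of the ring. Each endpoint near the curve has at most $n+1$ marks. By
Lemma~\ref{lem:round} the demand on one side is $O(n\lambda/d)=O(\ell/K_1^2)$ in absolute value,
which is at most $\ell$ for large $K_1$.

If $\lambda\le d/10$ and the curve ends on the ring, its small side has no marks and meets at most
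two sides of the ring. Its demand is at most $2\le\ell$ in absolute value.

If $\lambda\le d/10$ and the curve is closed, it encloses no demand from the ring, and it encloses
marks of at most one endpoint. By their spacing it encloses at most
$1+\lfloor\lambda/(19p)\rfloor\le1+\lfloor\ell/8\rfloor$ marks. Their demand is at most
$2+2\lfloor\ell/8\rfloor\le\ell$ in absolute value.
\end{proof}

\subsection{Connectivity}

\begin{lemma}
The factor just constructed is $O(p)$-connected.
\end{lemma}
\begin{proof}
\emph{Blocks.} The two wires beside a main diagonal have the default pattern. So the $m-1$ unit
squares between consecutive cells of that diagonal are switches. They are edge-disjoint, and they
connect the diagonal in $H$. Take these switches, over all blocks, as the family. At any other cell
of the block, the wire nearer to the main diagonal keeps its direction. So the cell has a used edge
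leading towards the diagonal. Hence each block is connected in $H$.

\emph{Adjacent blocks.} Consider a segment crossed by an edge of $\Gamma$. It holds at most one
mark, so three consecutive wires among $2,\dots,7$ cross it at unmarked cells, all in the same
direction. These three cells alternate in shade. So the outer two have used edges to one block, and
the middle one has a used edge to the other block. The second used edge of the middle cell goes to
one of the outer two. Thus the two blocks are joined.

\emph{Streets off the ring.} An unmarked cell that is not a junction has a used edge to a block. So
does an endpoint on a street that is not a junction. Any other mark inside a segment either has
such an edge or is joined to both its neighbours along the street, and one of these is unmarked and
not a junction. A junction has a used edge to a neighbouring street cell.

\emph{The ring.} On every second segment, all cells between the junctions are joined to the adjacent
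block. Each other segment is a path that continues through both its junctions into the neighbouring
segments. So every ring cell is joined to a nearby block. In the same way, each corner block is
joined to a block two steps along the border, which belongs to $\Gamma$.

Every cell is therefore joined to a block of $\Gamma$ within distance $O(p)$, and nearby blocks of
$\Gamma$ are joined within distance $O(p)$.
\end{proof}

Since $p=O(\sqrt d)$ and $d$ is large, Lemma~\ref{lem:steer} solves the instance on $Q$. The
construction uses two maximum flows and polynomially many local steps. This proves
Theorem~\ref{thm:charge} and completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The obstructions found here come from pairs whose two endpoints have the same shade. Suppose that
the area is even and every pair has one endpoint of each shade. Then only pairs whose routes cross
$\partial X$ contribute to $q(X)$, so $|q(X)|\le|\partial X|/d+1$ for every bond. By
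Theorem~\ref{thm:charge}, a constant clearance then suffices for every $k$.

The slack in Theorem~\ref{thm:charge} cannot be removed. The unsolvable instances of
Section~\ref{sec:hard} have arbitrarily large clearance and have factors, so they satisfy every
inequality of Lemma~\ref{lem:charge}.

We have determined the leading constant for the threshold at which parity becomes sufficient, but
only the order of magnitude for the threshold of NP-completeness. It remains open whether hardness
persists up to clearance $(1-o(1))\sqrt k$, and whether the term $Kk^{1/4}$ can be replaced by a
constant. Our positive results also assume that the endpoints are far from the border, so they do
not describe the corner patterns for three or more pairs.

\end{document}
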